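# The Lifetime of Symplectic Fourier Neural Operators: A Sharp Law for Energy Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Symplectic neural operators are expected both to conserve energy over long rollouts and to work on any grid. We determine how far these properties are compatible for the SympFNO architecture of Doan et al. (2026), whose energy guarantee covers only linear systems.

Let a one-dimensional network retain the wavenumbers $|k|\le K$. Apply it $n$ times, on $N$ grid points, to an input of small amplitude $\varepsilon$ and bandwidth $k_0$, and put $s=\lfloor K/k_0\rfloor$. For almost all linearly stable weights, the relative energy drift beyond the linear fitting error obeys the law
$$\big(\varepsilon^{s}\min\{N,\varepsilon^2n\}\big)^2,$$
up to constants and an $O(\varepsilon)$ error. The upper bound holds for all band-limited inputs until the drift is of order one, and standing waves attain it. There is thus a critical resolution of order $\varepsilon^{-s}$. Below it, energy is nearly conserved for any prescribed polynomial time. Above it, conservation fails after about $\varepsilon^{-s-2}$ steps. In every dimension, if $K\ge4$, the input $\varepsilon\cos x_1$ reaches energies that diverge as $\varepsilon\to0$, while its amplitude stays $O(\varepsilon)$.

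## 1 Introduction

Hamiltonian partial differential equations describe waves, optical pulses and many other conservative processes, and simulating them over long times is expensive. A neural operator replaces the solver by a learned one-step map. This map is iterated, often on a finer grid than the one used in training.

Symplectic architectures draw on a classical fact: in finite dimensions, a symplectic integrator with a small step nearly conserves energy for a very long time. The constants in that theory may depend on the dimension, which for a neural operator is the grid size.

SympFNO (Doan et al., 2026) alternates symplectic maps on finitely many Fourier modes with pointwise nonlinear symplectic maps. Its authors bound the energy drift for linear systems in their Theorem 5, and they note that their nonlinear benchmarks are not covered. We ask how long a nonlinear SympFNO conserves energy, and whether the answer survives grid refinement.

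### 1.1 Our Contributions

We answer both questions at small amplitude, for every depth and every polynomial degree at least three.

- We prove a nonlinear energy bound with constants independent of the grid. It does not assume that the rollout stays bounded (Theorem 4(a)).
- We prove a matching lower bound for each standing-wave input and almost all linearly stable weights (Theorems 2 and 4(b)). The input contains only retained modes.
- We deduce the exponents of the lifetime and of the critical resolution (Corollary 1). They depend only on $\lfloor K/k_0\rfloor$.
- We show that an arbitrarily small cosine can acquire arbitrarily large energy in polynomial time, in any dimension (Corollary 2).

### 1.2 Related Works

**Symplectic neural operators** extend SympNets (Jin et al., 2020) to fields. Makara et al. (2026, Theorem 4.10) prove long-time near-conservation of energy, assuming that the rollout stays in a region where a modified-Hamiltonian expansion holds uniformly. Our results show that, for SympFNO, confinement in the energy norm can fail. Zhang et al. (2026) prove universality with the pointwise branch of their Fourier layer switched off, and list that branch as a gap between theory and practice. Pointwise action on unretained modes is the cause of the drift found here.

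**Geometric numerical integration** supplies backward error analysis (Benettin and Giorgilli, 1994) and Birkhoff normal forms for splitting methods with frequency cutoffs (Faou et al., 2010). These works bound the drift from above. We use the classical normal form procedure, in a setting where all unretained modes share one linear frequency.

**Growth of Sobolev norms** from small data was proved for the cubic Schrödinger equation by Colliander et al. (2010). The closest work in method is Maspero and Murgante (2024), which builds on Maspero (2021). There a normal form turns two low modes into a variable coefficient for the high modes, and a positive commutator in the sense of Mourre (1981) yields growth. We borrow this strategy. Their data are prepared at very high frequency and are followed for a time $\varepsilon^{-2}\log(1/\varepsilon)$. Here the network creates the high modes itself, and we follow them for polynomially longer times, with two-sided bounds that are uniform in the grid.

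## 2 Preliminaries

Fields $u=(q,p)$ live on the uniform $N$-point grid in $\mathbb R/2\pi\mathbb Z$, with mesh $\delta=2\pi/N$. The value $N=\infty$ denotes the circle itself, with $\delta=0$. We write $\int$ for the mean and $\partial$ for the forward difference quotient, or the derivative when $N=\infty$. Put $\langle f,g\rangle=\int\bar fg$, with norm $\|\cdot\|$, and $\|u\|_{H^1}=\|u\|+\|\partial u\|$. Uniformly in $N$,
$$\|u\|_\infty^2\le C\|u\|\,\|u\|_{H^1}.\tag{1}$$

The physical energy is
$$\mathcal H(u)=\int \tfrac12|\partial q|^2+\tfrac\nu2|\partial p|^2+U(q,p),\tag{2}$$
where $\nu\ge0$, $U$ is smooth, $U(0)=0$ and $DU(0)=0$. This includes the sine-Gordon and nonlinear Schrödinger energies. Let $\mathcal H_2$ be its quadratic part.

**Definition 1 (SympFNO; Doan et al., 2026).** *The map $\Phi_\theta$ is a composition of finitely many blocks. Each block applies the following layers in order.*

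1. *A Fourier Shear multiplies $(\hat q(k),\hat p(k))$, for $|k|\le K$, by a lower, an upper and a lower shear matrix. The three real weights depend on $|k|$. Other modes are unchanged.*
2. *A Nonlinear Shear applies $p\leftarrow p+g(q)$ and then $q\leftarrow q+h(p)$ pointwise.*
3. *An optional Physical Rotation turns $(q,p)$ pointwise through the angle $f(q^2+p^2)$.*

*The polynomials $g,h,f$ have no constant term and have prescribed degrees, that of $g$ being at least three. The vector $\theta$ collects all weights and coefficients.*

The derivative $D\Phi_\theta(0)$ acts on the modes $\pm k$ by a matrix $M_k\in SL(2,\mathbb R)$. For all $k>K$ this is the same matrix $M_\infty$. Let $P_k$ project onto the modes $\pm k$ for $0\le k\le K$. Put $P=\sum_{k\le K}P_k$ and $Q=P_\infty=1-P$.

**Definition 2 (Elliptic and nonresonant weights).** *The weights are elliptic if $|\operatorname{tr}M_k|<2$ for $k=0,\dots,K,\infty$. Each $M_k$ is then conjugate in $SL(2,\mathbb R)$ to a rotation through an angle $\alpha_k$. Elliptic weights are nonresonant if $\alpha_0,\dots,\alpha_K,\alpha_\infty,2\pi$ are rationally independent.*

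Up to a null set, ellipticity is linear stability of the zero field. We apply the conjugating matrices mode by mode and combine the two components into one complex field $\psi$. We keep the names of maps and profiles in these coordinates. The linear part of $\Phi_\theta$ becomes
$$\Lambda=\sum_ke^{i\alpha_k}P_k .$$
It belongs to the *phase torus*, the group of maps $\sum_ke^{i\vartheta_k}P_k$, with $k=0,\dots,K,\infty$.

**Definition 3 (Rollout and drift).** *A profile $v$ is a trigonometric polynomial whose largest wavenumber is $k_0$, where $1\le k_0\le K$. It is a standing wave if $v(-x)=v(x)$. Set*
$$s=\lfloor K/k_0\rfloor,\qquad m=s+1,\qquad u_n=\Phi_\theta^n(\varepsilon v),\qquad \Delta_n=\varepsilon^{-2}\max_{j\le n}|\mathcal H(u_j)-\mathcal H(u_0)|.$$
*We write $\psi_n$ for $u_n$ in complex coordinates. The linear defect $\eta$ is the maximum of $|\mathcal H_2(\psi)-\mathcal H_2(v)|$ over all $\psi$ that satisfy $\|P_k\psi\|=\|P_kv\|$ for every $k$, in those coordinates.*

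The defect is the part of the drift controlled by the linear theory. On the retained modes, the modified Hamiltonian of Doan et al. (2026, Theorem 5) is a combination of the $\|P_k\psi\|^2$. Under their hypotheses, $\eta$ is therefore at most a constant times the linear fitting error on those modes.

## 3 Methodology

We remove the fast linear oscillations by one change of variables that serves all resolutions. We then study the equation that remains for the unretained modes.

### 3.1 Moment Hamiltonians

**Definition 4 (Moments).** *A moment is a functional $\int e^{ikx}\psi^j\bar\psi^l$ with $j+l\ge1$. Let $\mathcal A$ be the algebra of polynomials in moments. Let $\mathcal V$ be the span of the maps $\psi\mapsto F(\psi)e^{ikx}\psi^j\bar\psi^l$ with $F\in\mathcal A$ and $j,l\ge0$. For real $F\in\mathcal A$, let $\phi_F$ be the time-one map of $i\dot\psi=\partial F/\partial\bar\psi$.*

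We write $\mathcal O_r$ for any map $G$ that satisfies
$$\|G(\psi)\|_\infty\le C\|\psi\|_\infty^r,\qquad \|G(\psi)\|_{H^1}\le C\|\psi\|_\infty^{r-1}\|\psi\|_{H^1}$$
for small $\|\psi\|_\infty$, uniformly in $N$. These estimates remain valid when the energy is large. Theorem 1 gives a change of variables $\Psi$ that conjugates $\Phi_\theta$ to $\Lambda\phi_Z$ up to $\mathcal O_r$, where $Z$ is invariant under the phase torus.

### 3.2 Seed and Effective Operator

**Definition 5 (Nondegeneracy).** *Take $N=\infty$ and $r>m$. Let $\Psi_m$ and $Z_4$ be the homogeneous terms of degrees $m$ and $4$. The seed is $W_0=Q\Psi_m(v)$. The effective operator is the self-adjoint operator $L_0=QL_0Q$ for which $\langle w,L_0w\rangle$ is the part of $Z_4(v+w)$ quadratic in $w=Qw$. The pair $(\theta,v)$ is nondegenerate if $\theta$ is nonresonant and*
$$\sigma:=\hat W_0(mk_0)\ne0,\qquad \lambda_k:=\langle e^{i(k+2k_0)x},L_0e^{ikx}\rangle\ne0\quad\text{for all }k>K.$$

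**Remark 1 (The mechanism, informally).** The nonlinearity leaks an amplitude $\varepsilon^m$ across the cutoff. No dispersion acts beyond the cutoff, and a retained standing wave acts there as a potential $\varepsilon^2V(x)$. The leaked field acquires the phase $\varepsilon^2nV(x)$. Its gradient grows like $\varepsilon^m\cdot\varepsilon^2n$ until the oscillations reach the grid scale.

## 4 Theoretical Framework

Constants may depend on $\theta$, $v$, $\mathcal H$ and the integer $r$, but never on $\varepsilon$, $n$ or $N$. All statements concern $N_0\le N\le\infty$ and $0<\varepsilon\le\varepsilon_0$, where $N_0$ and $\varepsilon_0$ are such constants.

### 4.1 Normal Form

**Theorem 1 (Normal form at all resolutions).** *Let $\theta$ be nonresonant and $r\ge4$. There are a real $Z\in\mathcal A$ and a composition $\Psi$ of flows of Hamiltonians in $\mathcal A$, given by formulas independent of $N$, such that*
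$$\Psi\Phi_\theta\Psi^{-1}=\Lambda\phi_Z+\mathcal O_r,\qquad \Psi^{\pm1}=\mathrm{id}+\mathcal O_2 .$$
*The Hamiltonian $Z$ is invariant under the phase torus and has no terms of degree below four. Both $Z$ and $\Psi$ respect translations and reflection. See Appendix A.1 for the proof.*

The next result holds for each fixed architecture, including a single block.

**Theorem 2 (Almost all weights are nondegenerate).** *Almost every elliptic $\theta$ is nonresonant. For each standing wave $v$, the pair $(\theta,v)$ is nondegenerate for almost every elliptic $\theta$. See Appendix A.2 for the proof.*

### 4.2 Energy Drift

Time and resolution enter the law through the single quantity
$$X=\varepsilon^s\min\{N,\varepsilon^2n\}.$$
Call a step $j$ *regular* if $\|u_j\|_\infty\le C\varepsilon$ and $\big|\|P_k\psi_j\|-\|P_k\psi_0\|\big|\le C\varepsilon^2$ for $k=0,\dots,K,\infty$.

**Theorem 3 (Growth beyond the cutoff).**

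*(a) Let $\theta$ be nonresonant and let $v$ be any profile. If $X\le c$ and $n\le\varepsilon^{-r}$, then every step $j\le n$ is regular and $\|\partial Qu_j\|\le C\varepsilon(\varepsilon+X)$.*

*(b) Let $v$ be a standing wave and let $(\theta,v)$ be nondegenerate. If $X^3\le\min\{\varepsilon^{-s},\varepsilon^sN\}$, then there is $j\le n$ such that all steps up to $j$ are regular and $\|\partial Qq_j\|\ge\varepsilon(cX-C\varepsilon)$.*

*See Appendix A.3 for the proof.*

The condition in (b) is automatic when $X\le1$, because $X\le\varepsilon^sN$. Our main result follows.

**Theorem 4 (Sharp law for the energy drift).** *Fix a profile $v$ and an integer $r$. For almost every elliptic $\theta$ the following hold.*

*(a) If $X\le c$ and $n\le\varepsilon^{-r}$, then*
$$\Delta_n\le\eta+C\varepsilon+CX^2 .$$

*(b) If $v$ is a standing wave and $X^3\le\min\{\varepsilon^{-s},\varepsilon^sN\}$, then*
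$$\Delta_n\ge cX^2-\eta-C\varepsilon .$$

*See Appendix A.4 for the proof.*

## 5 Consequences for Rollouts

**Corollary 1 (Lifetime and critical resolution).** *In Theorem 4, let $v$ be a standing wave. Fix a tolerance $\gamma>0$, assume $\eta\le\gamma/2$, and let $n_\gamma$ be the first $n$ with $\Delta_n>\gamma$. Then*
$$N\le c_\gamma\varepsilon^{-s}\ \Longrightarrow\ n_\gamma>\varepsilon^{-r},\qquad\qquad N\ge C_\gamma\varepsilon^{-s}\ \Longrightarrow\ c_\gamma\varepsilon^{-s-2}\le n_\gamma\le C_\gamma\varepsilon^{-s-2}.$$

*Proof.* We may assume $r\ge s+2$. Both lower bounds follow from Theorem 4(a) with $X$ below a small constant. The upper bound follows from Theorem 4(b) with $X$ a large constant, which is allowed once $\varepsilon^sN$ and $\varepsilon^{-s}$ are large. □

For example, $K=5$ and $k_0=3$ give a critical resolution of order $\varepsilon^{-1}$ and a lifetime of order $\varepsilon^{-3}$. For almost all weights, more layers or higher degrees leave these exponents unchanged.

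**Corollary 2 (Energy explosion in every dimension).** *Consider a SympFNO on a torus of any dimension, with $N$ points per direction and gradients in place of $\partial$ in (2). Suppose it retains the wavevector $(k,0,\dots,0)$ exactly when $|k|\le K$. Let $u_0=(\varepsilon\cos x_1,0)$ and $N\ge\varepsilon^{-2K}$. For almost every elliptic $\theta$ and all small $\varepsilon$, there is $j\le\varepsilon^{-2-4K/3}$ with*
$$\max_{i\le j}\|u_i\|_\infty\le C\varepsilon,\qquad \mathcal H(u_j)\ge c\,\varepsilon^{2-2K/3}.$$
*For $K\ge4$ this energy diverges as $\varepsilon\to0$, although $\mathcal H(u_0)=O(\varepsilon^2)$.*

*Proof.* On fields depending only on $x_1$, the network is a one-dimensional SympFNO whose weights are some of the coordinates of $\theta$. Apply Theorems 2 and 3(b) with $k_0=1$, $s=K$ and $n=\lfloor\varepsilon^{-2-4K/3}\rfloor$. Then $X$ is of order $\varepsilon^{-K/3}$. Formula (14) in Appendix A.4 gives the energy bound. □

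**Remark 2 (Trained weights).** A gradient step on the one-step squared loss is an analytic map of $\theta$. Except for finitely many step sizes, its Jacobian determinant is not identically zero, so preimages of null sets are null. Finitely many such steps, started from a distribution with a density, therefore avoid the exceptional set of Theorem 2 almost surely.

## 6 Discussion

Exact symplecticity and an exact fit of the retained linear dynamics do not give SympFNO a resolution-independent version of classical long-time stability. Refining the grid shortens the lifetime of the same network on the same input. The drift also leaves the amplitude and the retained actions almost unchanged, so monitoring them does not reveal it.

The proof suggests a remedy. Compose the non-quadratic part of each layer's Hamiltonian with $P$, in the spirit of mollified integrators (García-Archilla et al., 1998). The retained space is then invariant, and the proof of Theorem 4(a) applies without the term $X^2$.

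Our results are asymptotic in the amplitude, and we do not evaluate the constants. They therefore do not contradict the 200-step experiments of Doan et al. The upper bound is one-dimensional. The lower bound uses even profiles, which are all the profiles on an interval with reflecting ends but a special class on the circle. We determine the worst-case lifetime on the circle; typical asymmetric profiles may last longer.

## References

Benettin, G. and Giorgilli, A. (1994). On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. *Journal of Statistical Physics*, 74:1117–1143.

Colliander, J., Keel, M., Staffilani, G., Takaoka, H., and Tao, T. (2010). Transfer of energy to high frequencies in the cubic defocusing nonlinear Schrödinger equation. *Inventiones Mathematicae*, 181:39–113.

Doan, L., et al. (2026). SympFNO: Structure-preserving Fourier neural operators for physical surrogate modeling. In *Advances in Neural Information Processing Systems*.

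Faou, E., Grébert, B., and Paturel, E. (2010). Birkhoff normal form for splitting methods applied to semilinear Hamiltonian PDEs, Parts I and II. *Numerische Mathematik*, 114. arXiv:0811.4538, arXiv:0811.4081.

García-Archilla, B., Sanz-Serna, J. M., and Skeel, R. D. (1998). Long-time-step methods for oscillatory differential equations. *SIAM Journal on Scientific Computing*, 20:930–963.

Jin, P., Zhang, Z., Zhu, A., Tang, Y., and Karniadakis, G. E. (2020). SympNets: Intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems. *Neural Networks*, 132:166–179.

Makara, Y., Tanaka, Y., Matsubara, T., and Yaguchi, T. (2026). Symplectic neural operators for learning infinite dimensional Hamiltonian systems. arXiv:2605.15881.

Maspero, A. (2021). Growth of Sobolev norms in linear Schrödinger equations as a dispersive phenomenon. arXiv:2101.09055.

Maspero, A. and Murgante, F. (2024). One dimensional energy cascades in a fractional quasilinear NLS. arXiv:2408.01097.

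Mourre, E. (1981). Absence of singular continuous spectrum for certain self-adjoint operators. *Communications in Mathematical Physics*, 78:391–408.

Zhang, W., Zeng, C., Zhu, J., Huang, D. Z., and Jin, P. (2026). SympNO: Intrinsic structure-preserving symplectic neural operator for Hamiltonian PDEs. arXiv:2612.02462.

## A Full Proofs

### A.1 The proof of Theorem 1

**Step 1. Remainders.** For $0<\varsigma\le1$, the norm $\|\psi\|_\infty+\varsigma\|\partial\psi\|$ is submultiplicative. The mean and multiplication by a fixed $e^{ikx}$ are bounded in this norm, uniformly in $\varsigma$ and $N$. Hence the layers are analytic and uniformly bounded on a ball whose radius is independent of $\varsigma$ and $N$. The same holds for flows of Hamiltonians in $\mathcal A$ that vanish to third order.

Apply Cauchy's estimate with $\varsigma=\min\{1,\|\psi\|_\infty/\|\partial\psi\|\}$. It shows that the Taylor remainder of order $r$ of any composition of these maps is $\mathcal O_r$.

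**Step 2. Closure.** The Taylor terms of each layer lie in $\mathcal V$. This space is closed under composition and directional differentiation, and it contains $\partial F/\partial\bar\psi$ for $F\in\mathcal A$. Substituting an element of $\mathcal V$ into an element of $\mathcal A$ gives an element of $\mathcal A$.

These operations involve $N$ only through the numbers $\int e^{ikx}$. We use finitely many operations, so the resulting formulas agree for all $N\ge N_0$.

**Step 3. Induction.** Suppose that a conjugate $\Phi'$ of $\Phi_\theta$ equals $\Lambda\phi_Z+\mathcal O_j$. Initially this holds with $j=2$ and $Z=0$. Then
$$\phi_Z^{-1}\Lambda^{-1}\Phi'=\mathrm{id}+Y+\mathcal O_{j+1},$$
with $Y\in\mathcal V$ homogeneous of degree $j$. The left side is symplectic, so $Y$ is a Hamiltonian vector field. By Euler's identity its Hamiltonian is $F=\frac2{j+1}\operatorname{Re}\int i\bar\psi\,Y$, which lies in $\mathcal A$.

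Expand $F(\sum_ke^{i\vartheta_k}P_k\psi)=\sum_le^{il\cdot\vartheta}F_l(\psi)$. This is a finite sum over $l\in\mathbb Z^{K+2}$, with $F_l\in\mathcal A$. By nonresonance we may define the real Hamiltonian
$$G=\sum_{l\ne0}\frac{F_l}{1-e^{il\cdot\alpha}} .$$
Then
$$\phi_G\Phi'\phi_G^{-1}=\Lambda\phi_{Z+F+G\circ\Lambda-G}+\mathcal O_{j+1}=\Lambda\phi_{Z+F_0}+\mathcal O_{j+1}.$$
The term $F_0$ is torus invariant. It vanishes in odd degree because the torus contains $-\mathrm{id}$. Every step respects translations and reflection, and leaves the terms of lower order unchanged. □

### A.2 The proof of Theorem 2

Call the Fourier weights and the degree-one coefficients of all $g,h$ the *linear weights*. For fixed nonresonant linear weights, $\sigma$ and each $\lambda_k$ are polynomials in the other weights. By Fubini's theorem it suffices to show that, for almost all elliptic linear weights, nonresonance holds and none of these polynomials is zero.

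We test the polynomials by keeping one nonlinear monomial, in the first $g$. Let $F_k$ be the matrix of the first Fourier Shear on the mode $k$, with $F_\infty=1$. Put $\tilde M_k=F_kM_kF_k^{-1}$. Let $t_k=2\cos\alpha_k$ be its trace and $b_k$ its upper right entry. Ellipticity gives $b_k\ne0$. An index larger than $K$ will mean $\infty$.

The $q$-field entering the first Nonlinear Shear has the form
$$\tilde q=\operatorname{Re}\sum_k\mu_kP_k\psi,\qquad \mu_k\in\mathbb C\setminus\{0\}.\tag{3}$$

**Step 1. Algebraic independence.** Let $\xi$ be the Fourier coefficient of $v$ at $k_0$ in the coordinates $(q,p)$. Since $v$ is even, $\xi\in\mathbb R^2\setminus\{0\}$. Let $y_1(n)$ be the first component of $\tilde M_{k_0}^nF_{k_0}\xi$, and put $y_*=y_1(0)/y_1(-1)$. We claim that
$$t_\infty,\quad t_0,\dots,t_K,\quad b_0,\dots,b_K,\quad y_*\tag{4}$$
are algebraically independent over $\mathbb Q$ for almost all linear weights. They are rational functions of those weights, and there are countably many possible relations. It therefore suffices to show that their joint range contains an open set.

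Set the later blocks to the identity, and let $c_g,c_h$ be the linear coefficients in the first block. Then $t_\infty=2+c_gc_h$ and $\tilde M_k=F_kM_\infty$. Three shears realize every $F_k\in SL(2,\mathbb R)$ with nonzero upper right entry (Doan et al., 2026, proof of Theorem 6). So $t_k$, $b_k$ and the upper left entry of $\tilde M_k$ can be varied freely in an open set, separately for each $k$ and independently of $c_g,c_h$.

Put $\xi'=M_\infty^{-1}\xi$. Its first component $\xi_1-c_h\xi_2$ is nonzero for generic $c_h$, and
$$y_*=(\tilde M_{k_0})_{11}+b_{k_0}\xi_2'/\xi_1'.$$
This proves the claim. In particular the numbers $e^{i\alpha_k}$ are algebraically independent, which implies nonresonance.

**Step 2. The entries $\lambda_k$.** Keep only the monomial $q^3$. Then $\Phi_\theta=\Lambda\phi_F$, where $F$ is a nonzero multiple of $\int\tilde q^4$, and $Z_4$ is the torus average of $F$. By (3), the part of $Z_4(v+w)$ quadratic in $w$ is a nonzero multiple of
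$$\int\sum_{k\le K}|\mu_k|^2|P_kv|^2|w|^2 .$$
Since $v$ is even, every $\lambda_k$ is a nonzero multiple of $|\hat v(k_0)|^2$.

**Step 3. The coefficient $\sigma$.** Keep only the monomial $q^2$. Let $y_j(n)$ be the coefficient of $\varepsilon^je^{ijk_0x}$ in $\tilde q$ at step $n$. Rescale $v$ so that $y_1(-1)=1$.

Terms of order $\varepsilon^j$ have wavenumbers at most $jk_0$. Using $\tilde M_k+\tilde M_k^{-1}=t_k$, we obtain for $2\le j\le m$ and $n\ge0$
$$y_j(n+1)-t_{jk_0}y_j(n)+y_j(n-1)=b_{jk_0}f_j(n),\qquad f_j=\sum_{i=1}^{j-1}y_iy_{j-i},$$
with $y_j(0)=0$ and the convention $y_j(-1)=0$. Put $\zeta_j=e^{i\alpha_{jk_0}}$, so that $\zeta_m=e^{i\alpha_\infty}$. Then
$$\sum_{n\ge0}y_j(n)z^n=\frac{b_{jk_0}\,z\sum_{n\ge0}f_j(n)z^n}{(1-\zeta_jz)(1-z/\zeta_j)}.\tag{5}$$

We show by induction that $y_j$ is a combination of $\zeta_j^{\pm n}$ and of $n$-th powers of Laurent monomials in $\zeta_1,\dots,\zeta_{j-1}$, and that $\zeta_j^n$ has a nonzero coefficient. This holds for the nonzero real sequence $y_1$.

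Given the statement below $j$, the sequence $f_j$ contains $(\zeta_1\zeta_{j-1})^n$ with a nonzero coefficient. Its generating function is therefore a nonzero rational function. Its coefficients lie in the field generated by $y_*$ and the $\zeta_i,b_{ik_0}$ with $i<j$. By (4), $\zeta_j$ is transcendental over that field. So $\zeta_j^{\pm1}$ are neither zeros nor poles of this rational function, and (5) completes the induction.

Finally, expand $z_n=\Lambda^{-n}\Psi(\psi_n)$ in powers of $\varepsilon$ through order $m$. To this order, $z_{n+1}=\phi_Z(z_n)$. Torus invariance makes the $Q$-component of the vector field of $Z$ vanish on the retained space. Also $Qz_0=\varepsilon^mW_0+O(\varepsilon^{m+1})$, because terms of order $j<m$ have wavenumbers at most $jk_0\le K$. Hence $Qz_n=\varepsilon^mW_0+O(\varepsilon^{m+1})$ for each $n$, and the Taylor coefficients of $Pz_n$ are polynomials in $n$.

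At order $\varepsilon^m$, the only term of $\psi_n=\Psi^{-1}(\Lambda^nz_n)$ that involves $\alpha_\infty$ is thus $\zeta_m^nW_0$. By (3), the coefficient of $\zeta_m^n$ in $y_m$ is $\mu_\infty\sigma/2$. Therefore $\sigma\neq0$. □

### A.3 The proof of Theorem 3

We may assume $r\ge2m$. Apply Theorem 1 with order $r+6m+2$, and put $\kappa=\varepsilon^s$.

**Step 1. The equation beyond the cutoff.** Substitute $z=a+w$, with $a=Pz$ and $w=Qz$, into the formula for $Z$. We obtain a sum of products of moments of $w$, with coefficients polynomial in $a,\bar a$. Averaging over the phase of $w$ and taking the real part do not change $Z$. So we may assume that the formula is real and that each product contains $w$ and $\bar w$ equally often.

The $Q$-component of Hamilton's equation then reads
$$i\dot w=L(a)w+\varphi w+G,\tag{6}$$
where the three terms are as follows.

- The terms quadratic in $w$ give the self-adjoint operator $L(a)=QL(a)Q=V(a)+R(a)$. Here $V(a)$ is multiplication by a real trigonometric polynomial, and $R(a)$ has a trigonometric polynomial kernel. Their coefficients are polynomials in $a,\bar a$ that vanish to second order.
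- The single moments of degree at least four give $\varphi=\varphi(a,x,|w|^2)$, a real polynomial in $|w|^2$ without constant term.
- The term $G$ collects $-P(\varphi w)$ and all remaining terms. Each of these has degree at least three in $w$ and contains a moment as a factor.

For $\|a\|,\|w\|_\infty\le1$ we have
$$\|G\|\le C\|w\|^2\|w\|_\infty,\qquad \|\varphi w\|_{H^1}+\|G\|_{H^1}\le C\|w\|_\infty^2\|w\|_{H^1}.\tag{7}$$
Indeed, a moment of degree $j\ge1$, or the norm of a pointwise monomial of that degree, is at most $\|w\|\|w\|_\infty^{j-1}$. A moment of degree $j\ge2$ is at most $\|w\|^2\|w\|_\infty^{j-2}$. A term of $G$ has either two factors of positive degree or one moment of degree at least three, which gives the first bound. The second follows from the product rule.

In particular $L_0=V+R$, where $V$ and $R$ are the quadratic parts of $V(a)$ and $R(a)$ at $a=v$.

**Step 2. Interpolating the rollout.** Put $z_n=\Lambda^{-n}\Psi(\psi_n)$. By translation equivariance, the degree-$j$ term of $\Psi$ at $v$ has wavenumbers at most $jk_0$. Hence, in $H^1$,
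$$Pz_0=\varepsilon v+O(\varepsilon^2),\qquad Qz_0=\varepsilon^mW_0+O(\varepsilon^{m+1}).$$
Since $\Lambda$ commutes with $\phi_Z$ and has uniformly bounded powers, $z_{n+1}=\phi_Z(z_n)+e_n$, where $e_n$ obeys the remainder estimate of Theorem 1. On $[n,n+1]$ define
$$z(t)=\phi_{(t-n)Z}(z_n)+(t-n)e_n .$$

Suppose that $n\le\varepsilon^{-r}$ and that $\|Qz_j\|_{H^1}\le\varepsilon^m\kappa^{-2}$ for $j\le n$. We claim that, on $[0,n+1]$, the curve $z$ solves Hamilton's equation for $Z$ up to a forcing of $H^1$ norm at most $\varepsilon^{r+4m}$, and that
$$\|z(t)\|_\infty\le C\varepsilon,\qquad \big|\|P_kz(t)\|-\|P_kz_0\|\big|\le t\,\varepsilon^{r+4m}\quad(k=0,\dots,K,\infty).\tag{8}$$

We argue by induction over the steps. The second bound at time $j$ gives $\|Pz_j\|\le C\varepsilon$ and $\|Qz_j\|\le C\varepsilon^m$. By (1), $\|z_j\|_\infty\le C\varepsilon$, with a constant independent of $j$. Also $\|z_j\|_{H^1}\le\varepsilon^{-m}$. Thus $\|e_j\|_{H^1}\le C\varepsilon^{r+5m+1}$.

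Along the interpolation, the vector field of $Z$ has $H^1$ Lipschitz constant at most $C\varepsilon^{-m}$. This bounds the forcing. The flow of $Z$ conserves each $\|P_kz\|$ by torus invariance, so (8) extends to $[j,j+1]$.

Now put $\tau=\varepsilon^2t$, $W=\varepsilon^{-m}Qz$, $\rho=|W|^2$ and $Y=\|W\|_{H^1}$. Then $\|W\|=\|W_0\|+O(\varepsilon)$ and $\|W\|_\infty^2\le C\min\{Y,\kappa^{-2}\}$. By (6) and (7),
$$iW'=\varepsilon^{-2}L(a)W+\kappa^2F(\tau,x,\rho)W+E,\qquad \|E\|\le C\kappa^2(1+Y)^{1/2}.\tag{9}$$
Here $F$ is real, $|F|+|F_x|\le C\rho$ and $|F_\rho|\le C$.

A real multiplier preserves the norm, so the linear term contributes only $O(\|W\|)$ to the derivative of $\|\partial W\|$. Together with (7), this gives
$$|Y'|\le C+C\kappa^2\|W\|_\infty^2Y.\tag{10}$$
In particular, $Y$ changes by at most $C\varepsilon^2(1+Y)$ in one step of the rollout.

Finally, $\Psi^{-1}=\mathrm{id}+\mathcal O_2$. So (8) shows that all steps $j\le n+1$ are regular. Writing $Y_j$ for the value of $Y$ at step $j$, we also get
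$$\|\partial Q\psi_j\|=\varepsilon^mY_j\,(1+O(\varepsilon))+O(\varepsilon^2).\tag{11}$$

**Step 3. Proof of (a).** By (10), $Y'\le C+C\kappa^2Y^2$. Hence $Y\le C(1+\tau)$ while $\kappa\tau\le c$. On a grid we also have $Y\le CN$.

If $X\le c$, these bounds give $Y\le C(1+X/\kappa)<\kappa^{-2}$. So the hypothesis of Step 2 persists up to step $n$, and (11) proves (a).

For (b) we need a spectral statement on $L^2$ of the circle. Put
$$A=\tfrac i2(V'\partial+\partial V'),\qquad B=i[L_0,A]=V'^2+i[R,A],\qquad B_T=\frac1T\int_0^Te^{itL_0}Be^{-itL_0}\,dt .$$
The operator $i[R,A]$ is bounded and has finite rank. Parts (i) and (iii) of the next proof are standard arguments of Mourre theory.

**Lemma 1 (Positivity on the seed).** *Let $(\theta,v)$ be nondegenerate. There is a continuous $\chi\ge0$ with $\mu_*:=\langle W_0,\chi(L_0)W_0\rangle>0$ and the following property: for every $\gamma>0$, some $T$ satisfies $B_T\ge\chi(L_0)-\gamma$.*

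*Proof.* For large $k$ we have $\lambda_k=\hat V(2k_0)$. Thus $\lambda_*:=\inf_k|\lambda_k|>0$, and $V$ is nonconstant. Let $c_1,\dots,c_l$ be its critical values.

*(i) Eigenvalues accumulate only at the $c_i$.* The unitary group $U_t=e^{itA}$ is transport along the smooth vector field $V'$. Hence $U_t^{-1}L_0U_t$ is norm differentiable, with derivative $B$ at $t=0$. For an eigenprojection $\Pi_\lambda$ of $L_0$ we have $\Pi_\lambda[L_0,U_t]\Pi_\lambda=0$. Dividing by $t$ and letting $t\to0$ gives
$$\Pi_\lambda B\Pi_\lambda=0.\tag{12}$$

Let $\chi\ge0$ be continuous, with compact support avoiding the $c_i$. Scale it so that $\chi(V)\le V'^2$. By polynomial approximation, $\chi(L_0)-\chi(V)$ is compact. Therefore
$$B\ge\chi(L_0)+C_0,\qquad C_0\text{ compact}.\tag{13}$$
An orthonormal sequence tends weakly to zero. So (12) and (13) allow only finitely many eigenvalues in any compact set on which $\chi>0$. It follows that the set $\Sigma$ of all eigenvalues and critical values is compact and accumulates only at the $c_i$.

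*(ii) The spectral measure of $W_0$ is not concentrated on $\Sigma$.* By translation invariance of $Z_4$, the operator $L_0$ shifts wavenumbers by at most $2k_0$. The top wavenumber of $W_0$ is $mk_0>K$. For every monic polynomial $\pi$, the top Fourier coefficient of $\pi(L_0)W_0$ therefore gives
$$\|\pi(L_0)W_0\|\ge|\sigma|\,\lambda_*^{\deg\pi}.$$

Fix $\beta>0$. Let $\pi_0$ be the monic polynomial whose roots are the finitely many points of $\Sigma$ at distance at least $\beta$ from all $c_i$. The polynomials $\pi_j(t)=\pi_0(t)\prod_i(t-c_i)^j$ satisfy $\sup_\Sigma|\pi_j|\le C_\beta(C\beta)^j$, with $C$ independent of $\beta$. Choose $C\beta<\lambda_*^l$. If the spectral measure were concentrated on $\Sigma$, the two bounds would contradict each other as $j\to\infty$.

We may thus take $\chi$ in (13) supported outside $\Sigma$ and with $\mu_*>0$.

*(iii) Averaging removes the compact term.* For compact $C_1$, the time average of $e^{itL_0}C_1e^{-itL_0}$ converges in norm to $\sum_\lambda\Pi_\lambda C_1\Pi_\lambda$. For Hilbert–Schmidt operators this is the mean ergodic theorem, and the general case follows by density.

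Let $\Pi_{\rm pp}=\sum_\lambda\Pi_\lambda$. Choose a projection $\Pi$ onto finitely many eigenvectors such that $\|C_0(\Pi_{\rm pp}-\Pi)\|\le\gamma/2$, and put $\Pi'=1-\Pi$. Since $\chi$ vanishes at the eigenvalues, (13) gives $B\ge\chi(L_0)+C_1$, where
$$C_1=\Pi'C_0\Pi'+(B-\Pi'B\Pi')$$
is compact. By (12), the average of the second summand tends to zero. The limit for the first summand has norm at most $\gamma/2$. □

**Step 4. Setting for (b).** Put $\tau_*=X/\kappa=\min\{N,\varepsilon^2n\}$. The hypothesis of (b) gives
$$\tau_*\le N,\qquad \kappa^2\tau_*^{3/2}\le1,\qquad \kappa^2\tau_*^3\le N .$$
We claim that, for some small constant $\beta>0$, the function $Y$ exceeds $\beta\tau_*$ somewhere on $[0,\tau_*]$.

Suppose instead that $Y\le\beta\tau_*$ throughout. Step 2 applies, because $\tau_*\le\kappa^{-4/3}$ and $\varepsilon^{-2}\tau_*\le\varepsilon^{-2m}$. Since $Y\ge\|W_0\|/2>0$, we have
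$$\tau_*\ge c/\beta,\qquad \delta\le C\beta,\qquad \delta Y\le2\pi\beta .$$
Write $o(1)$ for a quantity that tends to zero as $(\beta,\varepsilon)\to0$, uniformly in $N$ and $\tau$. When an operator on the circle acts on a grid function, we identify the latter with its step-function extension.

The rollout is even, and the even part of the range of each $P_k$, $k\le K$, has complex dimension one. By (8), $a$ therefore stays within $O(\varepsilon^{4m})$ of the torus orbit of $a(0)$. The operator $L(a)$ is constant on that orbit. So in (9) we may replace $\varepsilon^{-2}L(a)$ by the fixed operator
$$L_\varepsilon=\varepsilon^{-2}L(a(0))=V_\varepsilon+R_\varepsilon$$
and absorb the difference in $E$. The coefficients of $V_\varepsilon,R_\varepsilon$ are within $O(\varepsilon)$ of those of $V,R$. Consequently
$$\|W'+iL_0W\|\le C(\varepsilon+\delta+\kappa^2Y)=o(1).$$
Thus $W$ follows $e^{-i\tau L_0}$, up to $o(1)$, on every time window of fixed length.

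**Step 5. The spectral distribution is conserved.** Let $\pi$ be a real polynomial. The term $L_\varepsilon W$ does not change $\langle W,\pi(L_\varepsilon)W\rangle$. The real multiplier $F$ commutes with $\pi(V_\varepsilon)$, and $\pi(L_\varepsilon)-\pi(V_\varepsilon)$ has a bounded kernel. Hence
$$\Big|\frac d{d\tau}\langle W,\pi(L_\varepsilon)W\rangle\Big|\le C_\pi\Big(\kappa^2\int|W|^3+\|E\|\Big)\le C_\pi\kappa^2Y^{1/2}.$$
The total change on $[0,\tau_*]$ is at most $C_\pi\beta^{1/2}$. Replacing $L_\varepsilon$ by $L_0$ costs $O(\varepsilon+\delta)$. Approximating $\chi$ by polynomials, we obtain
$$\langle W(\tau),\chi(L_0)W(\tau)\rangle=\mu_*+o(1)\qquad\text{on }[0,\tau_*].$$

**Step 6. The commutator identity.** Put
$$J=-\int V'\operatorname{Im}(\bar W\partial W).$$
Then $|J|\le CY$, and on the circle $J=\langle W,AW\rangle$. We show that $J'=\langle W,BW\rangle+o(1)$.

Let a superscript $+$ denote translation by $\delta$. For real $f$, a term $-ifW$ in $W'$ contributes exactly
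$$\int V'\,\partial f\,\operatorname{Re}(\bar WW^+)=\int V'\,\partial f\,\Big(\frac{\rho+\rho^+}2-\frac{\delta^2}2|\partial W|^2\Big)$$
to $J'$. We treat the four terms of the equation in turn.

*The potential.* For $f=V_\varepsilon$, the contribution is $\int V'^2\rho+O(\varepsilon+\delta+\delta^2Y^2)$.

*The local nonlinearity.* For $f=\kappa^2F$, put $\Theta(x,\rho)=\rho F-\int_0^\rho F\,d\rho'$. The discrete product rule and the bounds on $F$ give
$$\frac{\rho+\rho^+}2\,\partial\big[F(x,\rho(x))\big]=\partial\big[\Theta(x,\rho(x))\big]+O\big((\rho+\rho^+)^2+\delta|\partial\rho|^2\big).$$
Sum by parts, and use $|\Theta|\le C\rho^2$, $\|\rho\|_\infty\le CY$ and $\delta\|\partial F\|_\infty\le CY$. The whole contribution is then at most
$$C\kappa^2(Y+\delta Y^3)\le C(\kappa^{2/3}+\beta^3).$$

*The finite-rank term.* The function $R_\varepsilon W$ is a trigonometric polynomial of bounded degree and size. After summation by parts, all differences fall on smooth functions. Its contribution is therefore $\langle W,i[R,A]W\rangle+O(\varepsilon+\delta)$.

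*The remainder.* Summation by parts moves the difference off $E$. Its contribution is at most $C\|E\|Y\le C\kappa^2Y^{3/2}\le C\beta^{3/2}$.

All the errors are $o(1)$, as required.

**Step 7. Proof of (b).** Fix $T$ from Lemma 1 with $\gamma\|W_0\|^2=\mu_*/4$. By Steps 4–6, on each window $[\tau,\tau+T]\subset[0,\tau_*]$,
$$J(\tau+T)-J(\tau)=T\big(\langle W(\tau),B_TW(\tau)\rangle+o(1)\big)\ge T\mu_*/2,$$
provided $\beta$ and $\varepsilon$ are small. Since $\tau_*\ge c/\beta$, there are at least $\tau_*/(2T)$ consecutive windows. Summing gives $\mu_*\tau_*/4\le C\beta\tau_*$, which is false for small $\beta$. This proves the claim of Step 4.

If $Y(0)\ge\beta\tau_*$, then $X\le C\varepsilon$ and (b) holds with $j=0$. Otherwise let $\tau$ be the first time at which $Y=\beta\tau_*$, and put $j=\lceil\tau/\varepsilon^2\rceil$. Then $1\le j\le n$. By Step 2, all steps up to $j$ are regular and $Y_{j-1}\ge\beta\tau_*/2$. So (11) gives
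$$\|\partial Qu_{j-1}\|\ge\varepsilon(cX-C\varepsilon).$$

It remains to pass from $u$ to $q$. We have $Qu_j=M_\infty Qu_{j-1}+\mathcal O_2(u_{j-1})$, and the upper right entry of the elliptic matrix $M_\infty$ is nonzero. Solving for $Qp_{j-1}$ gives
$$\|\partial Qu_{j-1}\|\le C\big(\|\partial Qq_{j-1}\|+\|\partial Qq_j\|\big)+C\varepsilon\big(\varepsilon+\|\partial Qu_{j-1}\|\big).$$
Hence (b) holds at step $j-1$ or at step $j$. □

### A.4 The proof of Theorem 4

By Theorem 2, the hypotheses of Theorem 3 on $\theta$ hold for almost all elliptic weights.

At a regular step, $\|u_j\|_\infty\le C\varepsilon$ and $\|Qu_j\|\le C\varepsilon^2$. Taylor expansion of $U$ and orthogonality of Fourier modes give
$$\mathcal H(u_j)=\mathcal H_2(Pu_j)+\tfrac12\|\partial Qq_j\|^2+\tfrac\nu2\|\partial Qp_j\|^2+O(\varepsilon^3).$$
Moreover, $\varepsilon^{-1}P\psi_j$ lies within $O(\varepsilon)$ of the set that defines $\eta$. Therefore
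$$\Big|\mathcal H(u_j)-\mathcal H(u_0)-\tfrac12\|\partial Qq_j\|^2-\tfrac\nu2\|\partial Qp_j\|^2\Big|\le\varepsilon^2(\eta+C\varepsilon).\tag{14}$$

Part (a) follows by inserting Theorem 3(a). Part (b) follows from Theorem 3(b), since $\max\{cX-C\varepsilon,0\}^2\ge c^2X^2/2-C^2\varepsilon^2$. □
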